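# Convex Optimization by Decomposition: Optimal Rates and a Coupling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A continuous convex, or convex-concave, function depends on two blocks of variables, each confined to a convex compact subset of a Euclidean unit ball. In one round a method may solve arbitrary subproblems in which one block is free and the other is restricted to a ray or a subspace of bounded dimension. The only quantitative assumption is that mixed differences over distance $r$ are at most $Hr^\alpha$, where $0<\alpha\le2$. We determine, up to factors depending on $\alpha$, the best expected accuracy that randomized methods can guarantee after $N$ rounds, in the worst case over all such sets and dimensions. For saddle points it is $HN^{-\alpha/2}$. For minimization it is $HN^{-(3\alpha-2)/2}$ if $\alpha>1$, but it stays of order $H$ for every $N$ if $\alpha\le1$.

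*Key words:* Nonsmooth optimization, decomposition, saddle points, oracle complexity.

## 1 The problem

This paper asks how fast decomposition can solve the problems

$$\min_{x\in X}\min_{y\in Y} f(x,y) \tag{1.1}$$

and

$$\min_{x\in X}\max_{y\in Y} f(x,y). \tag{1.2}$$

The question comes from the radial search of Ermoliev and Ruszczyński [6]. Their method for (1.2) solves a sequence of subproblems in which $x$ stays on a ray and $y$ is free. Once such subproblems are taken as the unit of work, a separable function is trivial, however nonsmooth it may be. Difficulty should therefore be measured by the coupling between the blocks.

Define the mixed difference

$$Df(x,x';y,y')=f(x,y)-f(x',y)-f(x,y')+f(x',y'),$$

and let $\omega_f(r)$ be the maximum of $|Df|$ over $|x-x'|\le r$, $|y-y'|\le r$. All norms are Euclidean. Our assumptions are as follows.

(A1) $X$ and $Y$ are nonempty convex compact subsets of finite-dimensional unit balls, and $f$ is continuous on $Z=X\times Y$;

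(A2) $f$ is jointly convex in problem (1.1) and convex-concave in problem (1.2);

(A3) $\omega_f(r)\le Hr^\alpha$ for all $r>0$, where $H>0$ and $0<\alpha\le2$.

Mixed differences add up when a rectangle is subdivided. Hence for every $\rho>0$

$$|Df(x,x';y,y')|\le\Big\lceil\frac{|x-x'|}{\rho}\Big\rceil\Big\lceil\frac{|y-y'|}{\rho}\Big\rceil\,\omega_f(\rho). \tag{1.3}$$

In particular, an exponent $\alpha>2$ would force $f$ to be separable.

Fix an integer $\ell\ge1$. A *method* knows $X,Y,H,\alpha$. In each *round* it chooses linear subspaces $U,V$ of dimension at most $\ell$ and learns $f$ on the whole set

$$\big((X\cap U)\times Y\big)\cup\big(X\times(Y\cap V)\big). \tag{1.4}$$

It may also receive local information, such as subgradients. We require only that two functions which coincide in a neighborhood of (1.4) in $Z$ give the same answer. Computation is free and randomization is allowed. After at most $N$ rounds the method returns a point $(\hat x,\hat y)\in Z$. Its *error* is $f(\hat x,\hat y)-\min_Z f$ for (1.1), and $\max_y f(\hat x,y)-\min_x f(x,\hat y)$ for (1.2).

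Let $E_N^{\min}$ and $E_N^{\rm sad}$ be the values, for the two problems, of

$$\sup_{X,Y}\ \inf_{\text{methods}}\ \sup_f\ \mathbb E[\text{error}],$$

where the suprema are over all dimensions and all data satisfying (A1)-(A3).

**Theorem 1.1.** *For all $\ell\ge1$ and $N\ge2$, up to positive factors depending only on $\alpha$,*

$$E_N^{\min}\asymp\begin{cases}H,&0<\alpha\le1,\\ HN^{-(3\alpha-2)/2},&1<\alpha\le2,\end{cases}\qquad\qquad E_N^{\rm sad}\asymp HN^{-\alpha/2}.$$

Thus minimization is the easier problem for $\alpha>1$ and the harder one for $\alpha\le1$. Its exponent tends to $1/2$ as $\alpha\downarrow1$ and then drops to zero.

The upper bounds use only the two *sections* $f(\cdot,y)$ and $f(x,\cdot)$ through one point per round. The saddle point method is deterministic. The minimization method is randomized, and has a deterministic version that needs an extra logarithmic factor in rounds. The lower bounds use polytopes whose dimension grows with $N$ and $\ell$. For fixed $\alpha$ this growth is polynomial, except for minimization with $\alpha=1$.

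Both exponents are familiar from gradient methods when the whole gradient is Hölder continuous of order $\alpha-1$, apart from known proximal terms [10, 13, 16]. Exact minimization is known to remove the dependence on the smoothness of one block [4]. Lower bounds for saddle points with bilinear or smooth coupling, including proximal and distributed models, appear in [8, 15, 18]. Here no smoothness or Lipschitz constant of either section is available, and the lower bounds allow arbitrary subproblems. To our knowledge, neither the classification nor the threshold has been published. The techniques we borrow are credited where they are used.

## 2 The method for minimization

For $z=(x,y)\in Z$ define the convex separable model

$$\varphi_z(x',y')=f(x',y)+f(x,y')-f(x,y).$$

One round reveals it. The difference $f-\varphi_z$ is a mixed difference, so

$$|f(w)-\varphi_z(w)|\le H|w-z|^\alpha,\qquad w\in Z. \tag{2.1}$$

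The model need not lie below $f$, and its subgradients need not be subgradients of $f$. We first show how to recover a linear minorant of $f$ from such models.

In this section $1<\alpha\le2$, and

$$q=2^{1-\alpha},\qquad K=\frac{15q}{1-q}\ge15.$$

Given $u\in Z$ and $\lambda>0$, put $z^0=u$, $g^0=0$, $\lambda_0=\lambda$, and

$$z^{j+1}=\arg\min_{w\in Z}\Big\{\varphi_{z^j}(w)-\langle g^j,w\rangle+\frac{\lambda_j}{2}|w-z^j|^2\Big\},\qquad g^{j+1}=g^j+\lambda_j(z^j-z^{j+1}). \tag{2.2}$$

Here $d=|z^1-z^0|$ and $\lambda_j=15H(2^{-j}d)^{\alpha-2}$ for $j\ge1$. If $d=0$, put instead $z^j=u$ and $g^j=0$ for all $j$. Each step of (2.2) consists of one subproblem in $x$ and one in $y$.

**ALGORITHM 1**

**Step 0:** Choose an integer $M\ge1$ and $p^0=v^0\in Z$. Put $\rho=M^{-3/2}$, $\lambda=5KH\rho^{\alpha-2}$ and $k=1$.

**Step 1:** Put $u=(1-\tau_k)p^{k-1}+\tau_kv^{k-1}$, where $\tau_k=2/(k+1)$.

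**Step 2:** Draw $J\ge1$, independently of the past, with probabilities $\pi_j=(1-q)q^{j-1}$. Run (2.2) until $g^{J+1}$ is found, and put

$$p^k=z^1,\qquad \hat g=g^1+(g^{J+1}-g^J)/\pi_J.$$

**Step 3:** Let $v^k$ be the projection of $v^{k-1}-k\hat g/(4\lambda)$ on $Z$. If $k=M$, return $p^M$. Otherwise replace $k$ by $k+1$ and repeat from Step 1.

The outer iteration is an accelerated inexact proximal scheme of the type in [9]. The random truncation is the debiasing device of [17], used for proximal methods in [1]. Recursion (2.2) is a constructive relative of the Brøndsted-Rockafellar argument [2]; see [5] for variational principles applied to two-sided models.

**Lemma 2.1.** *In (2.2) one has $|g^{j+1}-g^j|\le15Hq^jd^{\alpha-1}$ for $j\ge1$. The limit $g=\lim g^j$ satisfies $|g-g^1|\le KHd^{\alpha-1}$ and*

$$f(w)\ge f(z^1)+\langle g,w-z^1\rangle-(K+5)Hd^\alpha,\qquad w\in Z. \tag{2.3}$$

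**Proof.** The optimality condition in (2.2) is

$$\varphi_{z^j}(w)\ge\varphi_{z^j}(z^{j+1})+\langle g^{j+1},w-z^{j+1}\rangle,\qquad w\in Z. \tag{2.4}$$

It also holds under our convention for $d=0$.

Put $d_j=|z^{j+1}-z^j|$. We show by induction that $d_j\le2^{-j}d$, and may assume $d>0$. Add (2.4) with index $j-1$ and $w=z^{j+1}$ to (2.4) with index $j$ and $w=z^j$. This gives

$$\lambda_jd_j^2\le\varphi_{z^{j-1}}(z^{j+1})-\varphi_{z^{j-1}}(z^j)+\varphi_{z^j}(z^j)-\varphi_{z^j}(z^{j+1}).$$

The right side would vanish if both models were replaced by $f$. By (2.1),

$$\lambda_jd_j^2\le H\big((d_{j-1}+d_j)^\alpha+d_{j-1}^\alpha+d_j^\alpha\big).$$

If $d_j>2^{-j}d$, then $d_{j-1}\le2d_j$, and so $\lambda_j\le14Hd_j^{\alpha-2}\le14H(2^{-j}d)^{\alpha-2}$. This contradicts the choice of $\lambda_j$ and completes the induction.

The bounds on $|g^{j+1}-g^j|=\lambda_jd_j$ and on $|g-g^1|$ follow. Also, $z^j$ converges to a point $\bar z$ with $|\bar z-z^1|\le d$.

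From (2.1) and (2.4),

$$f(w)\ge f(z^{j+1})+\langle g^{j+1},w-z^{j+1}\rangle-Hd_j^\alpha-H|w-z^j|^\alpha. \tag{2.5}$$

In the limit, $f(w)\ge f(\bar z)+\langle g,w-\bar z\rangle-H|w-\bar z|^\alpha$. Apply this at $\bar z+t(w-\bar z)$, use convexity, divide by $t$ and let $t\downarrow0$. Since $\alpha>1$, we obtain

$$f(w)\ge f(\bar z)+\langle g,w-\bar z\rangle.$$

Inequality (2.5) with $j=0$ and $w=\bar z$ gives

$$f(\bar z)\ge f(z^1)+\langle g^1,\bar z-z^1\rangle-5Hd^\alpha.$$

The last two inequalities and $|g-g^1|\,|\bar z-z^1|\le KHd^\alpha$ imply (2.3). □

**Theorem 2.2.** *Assume (A1)-(A3) for problem (1.1), with $1<\alpha\le2$. Algorithm 1 uses $M(2-q)/(1-q)$ rounds on average, and*

$$\mathbb Ef(p^M)-\min_Zf\le163\,KH\,M^{-(3\alpha-2)/2}.$$

**Proof.** An iteration takes $J+1$ rounds, and $\mathbb EJ=1/(1-q)$. This proves the first assertion.

Let $z^*$ be a minimizer. Put $a_k=k/(4\lambda)$ and $A_k=k(k+1)/(8\lambda)$. Then $A_k=A_{k-1}+a_k$, $\tau_k=a_k/A_k$ and $a_k^2\le A_k/(2\lambda)$. Define

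$$\Psi_k=A_k\big(f(p^k)-f(z^*)\big)+\tfrac12|v^k-z^*|^2.$$

Condition on the first $k-1$ iterations, so that $u$, $p^k$, $d$ and $g$ are fixed. By Lemma 2.1, $\mathbb E\hat g=g$ and $|\hat g-g^1|\le KHd^{\alpha-1}$. Since $g^1=\lambda(u-p^k)$,

$$\langle g,p^k-u\rangle\le-\lambda d^2+KHd^\alpha,\qquad \tfrac12|\hat g|^2\le\lambda^2d^2+K^2H^2d^{2\alpha-2}.$$

Use (2.3) at $p^{k-1}$ and $z^*$, with weights $A_{k-1}$ and $a_k$, and add the projection inequality

$$\tfrac12|v^k-z^*|^2\le\tfrac12|v^{k-1}-z^*|^2-a_k\langle\hat g,v^{k-1}-z^*\rangle+\tfrac12a_k^2|\hat g|^2.$$

We get

$$\begin{aligned}\mathbb E\Psi_k-\Psi_{k-1}&\le A_k\big(\langle g,p^k-u\rangle+(K+5)Hd^\alpha\big)+\tfrac12a_k^2\,\mathbb E|\hat g|^2\\&\le A_k\Big[-\frac{\lambda d^2}{2}+\frac73KHd^\alpha+\frac{K^2H^2d^{2\alpha-2}}{2\lambda}\Big].\end{aligned} \tag{2.6}$$

If $d\ge\rho$, then $KHd^{\alpha-2}\le\lambda/5$, and the bracket is at most $\lambda d^2(-\frac12+\frac7{15}+\frac1{50})\le0$. If $d<\rho$, it is at most $3KH\rho^\alpha$.

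Since $\Psi_0\le4$, summation and division by $A_M$ give

$$\mathbb Ef(p^M)-f(z^*)\le\frac{32\lambda}{M^2}+3KHM\rho^\alpha=163\,KHM\rho^\alpha.\qquad\square$$

For a deterministic version take $J=\lceil2\log_2M/(\alpha-1)\rceil$ and $\hat g=g^{J+1}$. The bound on $|\hat g-g^1|$ still holds, and $|\hat g-g|\le KHd^{\alpha-1}M^{-2}$. As $Z$ has diameter at most $\sqrt8$, this bias adds at most $8a_kKHM^{-2}$ to (2.6). The error bound therefore holds with 171 in place of 163, after $M(J+1)$ rounds.

## 3 The method for saddle points

For problem (1.2) no linear minorants are needed, because sums of sections bound the error directly. For $z=(z_x,z_y)$ and $w=(w_x,w_y)$ in $Z$ put

$$\Phi_z(w)=f(w_x,z_y)-f(z_x,w_y).$$

This function is convex in $w$, and one round reveals it.

**ALGORITHM 2**

**Step 0:** Put $S_0\equiv0$, $\beta_1=0$ and $k=1$.

**Step 1:** Let $Q_k(w)=S_{k-1}(w)+\frac12\beta_k|w|^2$. Find a minimizer $u^k$ of $Q_k$ on $Z$, and then a minimizer $z^k$ of $Q_k+\Phi_{u^k}$ on $Z$.

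**Step 2:** Put $S_k=S_{k-1}+\Phi_{z^k}$ and

$$\beta_{k+1}=\beta_k+\max\Big\{0,\ \min_ZQ_k-\min_Z(Q_k+\Phi_{z^k})\Big\}.$$

Replace $k$ by $k+1$ and repeat from Step 1.

This is dual extrapolation [12] with sections in place of gradients, and with an adaptive weight of the kind used in [14]. It needs neither $H$ nor $\alpha$. As in radial search, the center stays at the origin. For linear sections, no constraints and $\beta_k>0$, the point $u^k$ would lie on the ray opposite to the accumulated gradient.

**Theorem 3.1.** *Assume (A1) and (A2) for problem (1.2). For every $k\ge1$, the average of $z^1,\dots,z^k$ is found within $2k$ rounds and has error at most $44\,\omega_f(k^{-1/2})$.*

**Proof.** By Step 2,

$$\min Q_{i+1}\ge\min(Q_i+\Phi_{z^i})\ge\min Q_i-(\beta_{i+1}-\beta_i).$$

Hence $\min Q_{k+1}\ge-\beta_{k+1}$. As $|w|^2\le2$ on $Z$, we have $\min S_k\ge-2\beta_{k+1}$. By convexity and concavity, the error of the average is at most $-\min S_k/k\le2\beta_{k+1}/k$.

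It remains to bound $\beta_{k+1}$. Fix $i\le k$, write $u=u^i$ and $z=z^i$, and let $w$ minimize $Q_i+\Phi_z$. Put $\Delta=|z-u|^2+|w-z|^2\le16$. The two minimizations in Step 1 give

$$Q_i(w)+\Phi_u(w)\ge Q_i(u)+\Phi_u(z)+\tfrac12\beta_i\Delta.$$

Consequently,

$$\min(Q_i+\Phi_z)-\min Q_i\ge\Phi_z(w)+\Phi_u(z)-\Phi_u(w)+\tfrac12\beta_i\Delta.$$

Direct substitution shows that

$$\Phi_z(w)+\Phi_u(z)-\Phi_u(w)=Df(w_x,z_x;z_y,u_y)+Df(z_x,u_x;z_y,w_y).$$

Let $\omega=\omega_f(k^{-1/2})$. By (1.3) and $\lceil a\rceil\lceil b\rceil\le2+a^2+b^2$, this sum is at least $-\omega(4+k\Delta)$. Thus

$$\beta_{i+1}-\beta_i\le\max\{0,\ 4\omega+(k\omega-\beta_i/2)\Delta\}.$$

Every increment is at most $(4+16k)\omega$, and it is at most $4\omega$ once $\beta_i\ge2k\omega$. Therefore

$$\beta_{k+1}\le2k\omega+(4+16k)\omega+4(k-1)\omega=22k\omega.\qquad\square$$

## 4 Lower bounds

We hide a sequence of coordinates that must be discovered in order. This idea goes back to [11]; see [3] for randomized versions. The added difficulty here is that one block is inspected everywhere, including at its optimal value.

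Put $T=N+1$. The space will have coordinates indexed by pairs $(t,i)$, with $1\le t\le T$ and $1\le i\le m$, and possibly further coordinates. We always take $Y=X$. For $\sigma\in\{1,\dots,m\}^T$ write

$$\xi_t(x)=x_{t,\sigma_t},\qquad v^\sigma=T^{-1/2}\sum_{t=1}^Te_{t,\sigma_t},$$

where $e_{t,i}$ are the coordinate vectors.

Call a family $\{f^\sigma\}$ *$\theta$-screened* if $f^\sigma(x,y)=f^{\sigma'}(x,y)$ whenever, for some $t$, the sequences $\sigma,\sigma'$ agree in their first $t$ places and $\min\{\xi_t(x),\xi_t(y)\}<\theta$.

**Lemma 4.1.** *Let $X$ lie in the unit ball, let $\{f^\sigma\}$ be $\theta$-screened, and let $m\ge4\ell T/\theta^2$. If $\sigma$ is uniformly distributed, then with probability at least $1/2$ the output of any $N$-round method satisfies*

$$\xi_T(\hat x)<\theta,\qquad\xi_T(\hat y)<\theta. \tag{4.1}$$

**Proof.** Fix the random choices of the method. Let $U_t,V_t$ be its subspaces in round $t$, and let $U_T,V_T$ be the spans of $\hat x,\hat y$. Call $\sigma$ *$t$-good* if, for every $s\le t$, the projections of $e_{s,\sigma_s}$ on $U_s$ and on $V_s$ are shorter than $\theta$.

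Suppose that $\sigma$ is $t$-good, $t<T$, and that $\sigma'$ agrees with it in the first $t$ places. On the set inspected in round $s\le t$ we have $\min\{\xi_s(x),\xi_s(y)\}<\theta$. This condition is open, so $f^\sigma$ and $f^{\sigma'}$ coincide near that set. By induction on $s$, the two runs receive the same first $t$ answers.

Thus $\sigma_1,\dots,\sigma_t$ determine whether $\sigma$ is $t$-good and, if it is, they determine $U_{t+1}$ and $V_{t+1}$. The squared lengths of the projections of orthonormal vectors on a subspace sum to at most its dimension. So at most $2\ell/\theta^2$ values of $\sigma_{t+1}$ prevent $\sigma$ from being $(t+1)$-good. Summing over $t=0,\dots,T-1$, we see that $\sigma$ is $T$-good with probability at least $1-2\ell T/(m\theta^2)\ge1/2$. In that case (4.1) holds. □

Below we take $m=\lceil4\ell T/\theta^2\rceil$ and omit the superscript $\sigma$ on functions. If (4.1) forces an error of at least $\gamma$, the lemma shows that every method has expected error at least $\gamma/2$ on some member of the family.

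We start with the threshold. A Lipschitz function will be hidden under steep masks, placed alternately in $x$ and in $y$. Each mask is much thinner than the preceding one, which keeps their mixed differences small.

**Theorem 4.2.** *For all $N$ and $\ell$ there are a polytope $X$ in a unit ball and a finite family of continuous convex functions on $X\times X$, each with $\omega_f(r)\le15\min\{r,2\}$, such that every $N$-round method for (1.1) has expected error at least $3/8$ on one of them.*

**Proof.** *Construction.* Adjoin an orthonormal system $\{e^\sigma\}$, with one vector for each sequence, and put

$$w^\sigma=(v^\sigma+e^\sigma)/\sqrt2,\qquad X=\operatorname{conv}\big(\{0\}\cup\{w^\sigma\}_\sigma\big).$$

Fix $\sigma$, let $\Lambda=\sqrt{2T}$, and define

$$u_{2t-1}=\Lambda\xi_t(x),\qquad u_{2t}=\Lambda\xi_t(y),\qquad F(x,y)=-\sqrt2\min\{\langle e^\sigma,x\rangle,\langle e^\sigma,y\rangle\}.$$

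The inequalities $0\le\sqrt2\langle e^\sigma,x\rangle\le\Lambda\xi_t(x)$ hold at the vertices of $X$, hence on $X$. Thus $-u_j\le F\le0$ for every $j$.

Let $\kappa=16\Lambda T$, $\delta_j=\kappa^{-j}$, and

$$h_j(s)=\max_{0\le\tau\le1}\{\tau s-\delta_j\tau^2/2\}.$$

The derivative $h_j'$ lies in $[0,1]$ and is Lipschitz with constant $1/\delta_j$. Also $0\le h_j(s)\le\max\{0,s\}$, and $h_j(s)=s-\delta_j/2$ for $s\ge\delta_j$. Put $f_{2T+1}=F$ and

$$f_j=f_{j+1}+h_j(3\delta_j-u_j-f_{j+1}),\qquad j=2T,\dots,1. \tag{4.2}$$

Our function is $f=f_1$. Equivalently,

$$f_j=\max_{0\le\tau\le1}\big\{(1-\tau)f_{j+1}+\tau(3\delta_j-u_j)-\delta_j\tau^2/2\big\}.$$

So every $f_j$ is convex and is $\Lambda$-Lipschitz in each block. Since $f_{j+1}\ge F\ge-u_j$, we have $0\le f_j-f_{j+1}\le3\delta_j$, and therefore

$$0\le f_j-F\le4\delta_j. \tag{4.3}$$

*Screening and error.* If $u_j<\delta_j$, the argument of $h_j$ in (4.2) is at least $2\delta_j-4\delta_{j+1}\ge\delta_j$. Then $f_j=\frac52\delta_j-u_j>0$, and $f$ is determined by $u_1,\dots,u_j$. Hence the family is $\theta$-screened with $\theta=\delta_{2T}/\Lambda$.

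Under (4.1) we have $f(\hat x,\hat y)\ge f_{2T}(\hat x,\hat y)>0$. On the other hand, $f(w^\sigma,w^\sigma)\le-1+4\delta_1\le-3/4$. Lemma 4.1 gives the asserted error.

*Mixed differences.* Fix $x,x',y,y'$ with $|x-x'|\le r$ and $|y-y'|\le r$. Let $j$ be odd, so that $u_j$ does not depend on $y$. By (4.2),

$$f_j(x,y')-f_j(x,y)=(1-A(x))\big(f_{j+1}(x,y')-f_{j+1}(x,y)\big), \tag{4.4}$$

where $A(x)\in[0,1]$ is the mean of $h_j'$ over the segment joining its arguments at $(x,y)$ and $(x,y')$. Replacing $x$ by $x'$ moves each endpoint by at most $2\Lambda r$. Thus

$$|A(x')-A(x)|\le\min\{1,2\Lambda r/\delta_j\}.$$

By (4.3), the last factor in (4.4) has absolute value at most $\sqrt2r+4\delta_{j+1}$. Subtracting (4.4) at $x$ from (4.4) at $x'$ gives

$$|Df_j|\le|Df_{j+1}|+\sqrt2\,r\min\{1,2\Lambda r/\delta_j\}+8\Lambda r/\kappa. \tag{4.5}$$

For even $j$ the same inequality follows by exchanging the blocks.

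Let $k$ be the first index $j\le2T$ with $\delta_j<r$, or $k=2T+1$ if there is none. By (4.3),

$$|Df_k|\le|DF|+8r\le(2\sqrt2+8)r.$$

For $j<k$ we have $\delta_j\ge\kappa^{k-1-j}r$, so

$$\sum_{j<k}\min\{1,2\Lambda r/\delta_j\}\le1+\frac{2\Lambda}{\kappa-1}\le2.$$

Summing (4.5) over $j<k$ yields $|Df|\le(4\sqrt2+9)r\le15r$. Since $X$ has diameter at most 2, the bound on $\omega_f$ follows. □

This does not conflict with the convergence of subgradient methods, since the Lipschitz bound $\Lambda$ grows with $N$. The dimension in Theorem 4.2 is very large. Strictly below the threshold, polynomial dimension is enough.

**Theorem 4.3.** *If $0<\alpha\le1$, then $E_N^{\min}\ge H/80$ for all $N$. For each fixed $\alpha<1$ this bound holds on polytopes of dimension polynomial in $N$ and $\ell$.*

**Proof.** Since $15\min\{r,2\}\le30r^\alpha$, the first assertion follows on multiplying the functions of Theorem 4.2 by $H/30$.

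For $\alpha<1$ put $r_0=\Lambda^{-1/(1-\alpha)}$, $\delta=r_0^\alpha/(4T+8)$ and $\theta=\delta/\Lambda$. Define $X,u_j,F$ as before, but now let the $e^\sigma$ be unit vectors in the additional coordinates with $|\langle e^\sigma,e^{\sigma'}\rangle|\le\delta$ for $\sigma\ne\sigma'$. Random sign vectors and Hoeffding's inequality provide such a system in dimension $O(\delta^{-2}T\log m)$, which is polynomial in $T$ and $\ell$. Checking vertices gives $-\delta\le-F\le u_j+\delta$. Let

$$f=-\min\Big\{\min_{1\le t\le T}\big(t\delta+\min\{u_{2t-1},u_{2t}\}\big),\ (T+2)\delta-F\Big\}.$$

This function is convex and is $\Lambda$-Lipschitz in each block, and $F-(T+2)\delta\le f\le F$. For $r\le r_0$ we get $\omega_f(r)\le2\Lambda r\le2r^\alpha$. For $r_0\le r\le2$ we get $\omega_f(r)\le2\sqrt2r+r_0^\alpha/2\le7r^\alpha$.

If $\min\{u_{2t-1},u_{2t}\}<\delta$, term $t$ is less than $(t+1)\delta$. All later terms, including the one containing $F$, are at least $(t+1)\delta$. So the family is $\theta$-screened. Under (4.1), $f(\hat x,\hat y)\ge-(T+1)\delta\ge-1/4$, while $f(w^\sigma,w^\sigma)\le-1$. Multiply by $H/30$ and apply Lemma 4.1. □

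The remaining two constructions use the polytope

$$X=\Big\{x\in\mathbb R^{Tm}:\ x\ge0,\ \sum_{i=1}^m x_{t,i}\le T^{-1/2}\text{ for every }t\Big\}. \tag{4.6}$$

It lies in the unit ball and contains every $v^\sigma$. In both cases its dimension will be $O(\ell T^5)$. The first construction adapts the smoothed maximum of [3, 7].

**Theorem 4.4.** *If $1<\alpha\le2$, then $E_N^{\min}\ge\frac1{64}H(N+1)^{-(3\alpha-2)/2}$.*

**Proof.** Let $\theta=\delta=T^{-3/2}/8$. Define $s\in\mathbb R^{2T}$ by

$$s_{2t-1}=-\xi_t(x)-2t\delta,\qquad s_{2t}=-\xi_t(y)-2t\delta,$$

and put

$$f(x,y)=\max\Big\{\langle p,s\rangle-\frac\delta2|p|^2:\ p\ge0,\ \sum_jp_j=1\Big\}.$$

As a function of $s$, this maximum is convex. Its gradient is the maximizer $p$, which has norm at most 1 and is Lipschitz with constant $1/\delta$. Hence

$$\omega_f(r)\le\min\{r^2/\delta,\,2r\}\le2\delta^{1-\alpha}r^\alpha.$$

If $s_j<s_i-\delta$ for some $i$, then $p_j=0$, because otherwise moving a little mass from $j$ to $i$ would increase the objective. Suppose that $\min\{\xi_t(x),\xi_t(y)\}<\delta$. Then one of $s_{2t-1},s_{2t}$ exceeds $-(2t+1)\delta$, while $s_j\le-(2t+2)\delta$ for $j>2t$. The maximum may therefore be restricted to the first $2t$ coordinates, and the family is $\theta$-screened.

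Under (4.1), $f(\hat x,\hat y)\ge-4T\delta=-T^{-1/2}/2$, while $f(v^\sigma,v^\sigma)\le-T^{-1/2}$. Multiply $f$ by $H\delta^{\alpha-1}/2$. Lemma 4.1 gives expected error at least $H\delta^{\alpha-1}T^{-1/2}/8$, which implies the result. □

For saddle points we can treat more than powers. Call a positive function $\bar\omega$ on $(0,\infty)$ a *modulus* if $\bar\omega(r)$ is nondecreasing and $\bar\omega(r)/r^2$ is nonincreasing.

**Theorem 4.5.** *Let $\bar\omega$ be a modulus, and replace (A3) by $\omega_f\le\bar\omega$. Then $E_N^{\rm sad}\ge\bar\omega(N^{-1/2})/16$.*

**Proof.** *Construction.* Let $\delta=1/(4T)$ and $\theta=\delta/\sqrt T$. On the set (4.6) put $u_t(x)=\sqrt T\xi_t(x)\in[0,1]$, and form the vector of length $2T$

$$c(x)=\big(u_1(x)+\delta,\ u_2(x)+2\delta,\ \dots,\ u_T(x)+T\delta,\ T\delta,\ (T-1)\delta,\ \dots,\ \delta\big).$$

Its running minima $\mu_j(x)=\min_{i\le j}c_i(x)$ are concave, $\mu_1$ is affine, and $\mu_{2T}=\delta$. The drops $d_j=\mu_j-\mu_{j+1}$, $1\le j<2T$, are non-negative and sum to $u_1$. Define

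$$f(x,y)=S(x,y)-u_1(x),\qquad S(x,y)=\sum_{i\le j}d_i(x)d_j(y).$$

Summing over one index at a time gives

$$S(x,y)=\sum_id_i(x)\big(\mu_i(y)-\delta\big)=\sum_jd_j(y)\big(\mu_1(x)-\mu_{j+1}(x)\big). \tag{4.7}$$

The first expression is concave in $y$ and the second is convex in $x$.

*Screening.* The case $t=T$ is trivial, so let $t<T$. All entries $c_j$ with $t<j\le2T-t$ are at least $(t+1)\delta=c_{2T-t}$. For $j\ge2T-t$ it follows that $\mu_j=\min\{\mu_t,c_j\}$, with $c_j$ constant. Thus, at every point, the $\mu_j$ with $j\le t$ or $j\ge2T-t$ depend only on $\sigma_1,\dots,\sigma_t$.

If $u_t(x)<\delta$, then $d_i(x)=0$ for $t\le i<2T-t$, and the first sum in (4.7) involves only these $\mu_j$. If $u_t(y)<\delta$, the same is true of the second sum. Hence the family is $\theta$-screened.

*Error.* At $v=v^\sigma$ we have $d_j(v)=0$ for $j<T$ and $\sum_{j\ge T}d_j(v)=1$. Under (4.1), the sum $\sum_{j\ge T}d_j=\mu_T-\delta$ is at most $T\delta=1/4$ at both $\hat x$ and $\hat y$. Therefore

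$$f(\hat x,v)\ge\sum_{i<T}d_i(\hat x)-u_1(\hat x)\ge-\tfrac14,\qquad f(v,\hat y)\le\sum_{j\ge T}d_j(\hat y)-1\le-\tfrac34.$$

The error is at least $1/2$.

*Mixed differences.* Since $0\le S\le1$, we have $|Df|\le2$. For a bound at small distances put $a=c(x')-c(x)$ and $b=c(y')-c(y)$.

Parametrize the segment from $x$ to $x'$ by $[0,1]$. Except at finitely many points, the derivative of $\mu_i$ along it is $a_{k(i)}$, where $k(i)$ is the least index attaining that minimum. At each point the sequence $k(i)$ is nondecreasing. Define $l(i)$ likewise on the segment from $y$ to $y'$. By (4.7), $Df$ is the integral over the unit square of

$$\sum_{i=1}^{2T-1}\big(a_{k(i)}-a_{k(i+1)}\big)b_{l(i)}.$$

Split the range of $i$ into maximal intervals on which $l$ is constant. Let them start at $i_1<\dots<i_p$, and put $i_{p+1}=2T$. The sum telescopes to

$$\sum_{n=1}^p\big(a_{k(i_n)}-a_{k(i_{n+1})}\big)b_{l(i_n)}.$$

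The indices $l(i_n)$ are distinct. After the terms with $k(i_n)=k(i_{n+1})$ are discarded, the indices $k(i_n)$ are distinct, and so are the indices $k(i_{n+1})$. By the Cauchy-Schwarz inequality, the sum has absolute value at most $2|a||b|\le2T|x-x'||y-y'|$. Thus

$$\omega_f(r)\le2\min\{1,Tr^2\}.$$

Multiply $f$ by $\bar\omega(T^{-1/2})/2$. The two monotonicity properties of a modulus give $\omega_f\le\bar\omega$. By Lemma 4.1, the worst expected error is at least $\bar\omega(T^{-1/2})/8\ge\bar\omega(N^{-1/2})/16$. □

**Proof of Theorem 1.1.** The lower bounds are Theorems 4.3-4.5. The upper bound for saddle points is Theorem 3.1 with $k=\lfloor N/2\rfloor$.

For minimization, a minimizer of a single model $\varphi_z$ has error at most $2\omega_f(2)\le8H$. This settles $\alpha\le1$.

For $\alpha>1$ let $c=(2-q)/(1-q)$. The same one-round bound covers $N<2c$. For larger $N$ run Algorithm 1 with $M=\lfloor N/(2c)\rfloor$. Draw its $M$ indices $J$ in advance, and redraw the whole list until it requires at most $N$ rounds. By Markov's inequality, this conditions on an event of probability at least $1/2$. The error is non-negative, so the bound of Theorem 2.2 at most doubles. □

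## 5 Applications

*When does decomposition converge?*

Replace (A3) by $\omega_f\le\bar\omega$ for an arbitrary modulus $\bar\omega$. Theorems 3.1 and 4.5 give, for $N\ge2$,

$$\tfrac1{16}\,\bar\omega(N^{-1/2})\le E_N^{\rm sad}\le132\,\bar\omega(N^{-1/2}).$$

So $E_N^{\rm sad}\to0$ exactly when $\bar\omega(r)\to0$ as $r\downarrow0$. For minimization the criterion is

$$E_N^{\min}\to0\quad\Longleftrightarrow\quad\liminf_{r\downarrow0}\bar\omega(r)/r=0.$$

Indeed, if the lower limit is positive, then $\bar\omega(r)\ge c\min\{r,2\}$ for some $c>0$, and Theorem 4.2 applies after scaling.

Conversely, fix $r\le2$ and let $z'$ minimize $\varphi_z$ over the points of $Z$ whose blocks are within distance $r$ of those of $z$. This set contains $z+\frac r2(z^*-z)$ for a minimizer $z^*$. Hence

$$f(z')-f(z^*)\le(1-r/2)\big(f(z)-f(z^*)\big)+2\bar\omega(r).$$

One step with radius 2, followed by steps with radius $r$, gives $\limsup_NE_N^{\min}\le4\bar\omega(r)/r$. The criterion follows.

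*Couplings with unbounded derivatives*

Let $X,Y$ lie in the non-negative orthant, let $\frac12<a<1$ and $w\ge0$, and consider

$$f(x,y)=h_1(x)+h_2(y)+\sum_iw_i(x_i^a-y_i^a)^2,$$

where $h_1,h_2$ are arbitrary continuous convex functions. Each term of the sum is convex. Indeed, its Hessian has non-negative diagonal entries, and with $t=(y_i/x_i)^a$ the determinant condition reduces to

$$\big(2a-1+(1-a)t\big)\big(2a-1+(1-a)/t\big)\ge a^2,$$

which follows from the Cauchy-Schwarz inequality.

By Hölder's inequality, (A3) holds with $\alpha=2a$ and $H=2\|w\|_{1/(1-a)}$. Algorithm 1 therefore has expected error $O(HN^{1-3a})$, independently of $h_1$, $h_2$ and the dimension. Yet the derivatives of the coupling terms $x_i^ay_i^a$ are unbounded near the boundary of the orthant.

*Several blocks*

The proof of Theorem 2.2 uses only that $f$ and the models $\varphi_z$ are continuous and convex, that (2.1) holds, and that $Z$ is convex and compact with diameter at most $\sqrt8$. It therefore applies to any number of blocks, provided that the model

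$$\varphi_z(w)=f(z)+\sum_i\big(f(z_1,\dots,z_{i-1},w_i,z_{i+1},\dots)-f(z)\big)$$

satisfies (2.1). The subproblems in (2.2) then split over all the blocks.

*Radial search*

A saddle point subproblem of [6], with its ray restricted to $X$, costs one round with $\ell=1$. Theorem 4.5 therefore limits every rule for choosing the rays. It continues to hold if the roles of the blocks alternate, or if the ray is replaced by the span of all previous iterates (take $\ell=N$). In the worst case over the classes considered here, these larger subproblems improve on Algorithm 2 by at most a constant factor.
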